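# Polynomial-Time Variational Learning of Noisy-Or Bayesian Networks Is Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks with hidden variables are usually trained by maximizing a tractable lower bound on the likelihood. The resulting bias is commonly blamed on the particular bound and treated by tightening it. We show that this remedy can fail for all polynomial-size bounds at once, in networks that are easy to learn by other means. We construct bipartite noisy-or networks, with bounded in-degree and constant parameters, that the method of moments learns from logarithmically many samples. Assuming that random noisy 3-XOR is pseudorandom, every polynomial-size bound scores the true parameters, and all parameters near them, below an explicit pruned network with a trivial inference rule. Any learner that does as well as this trivial solution has constant average parameter error, even with infinite data. One step of variational or Monte Carlo EM from the true parameters, with an E-step as good as the trivial rule, moves rare priors to about 1/2 on average. We also characterize, for any discrete model, the objective that the best tractable bound optimizes.

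## 1 Introduction

We study the unsupervised learning of bipartite noisy-or networks with known structure. The standard example is the QMR-DT model for medical diagnosis (Shwe *et al.*, 1991), in which hidden diseases cause observed symptoms. The likelihood of such a network is intractable in general, so most learning algorithms maximize a lower bound on it.

Halpern & Sontag (2013) gave an alternative based on the method of moments, and compared it with the variational EM algorithm of Šingliar & Hauskrecht (2006). Although it was given the correct structure, variational EM pruned true edges. Exact EM did much better, which pointed to the approximate inference as the cause.

Their experiment leaves open whether the defect belongs to one bound or to the whole approach. Much tighter bounds are now available, built from neural encoders, importance weighting and annealed Markov chains. An exact bound gives a consistent estimator. One might hope that a sufficiently good tractable bound does too, at least in models that can be learned efficiently.

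Under a standard cryptographic assumption, we show that this hope is false. Fix any prevalence, say 1%. We construct networks in which a constant fraction of the diseases have this prevalence, and which have the following properties.

- The method of moments recovers every parameter to accuracy $\zeta$ from $O(\zeta^{-2}\log n)$ samples, in time linear in the size of the data.
- Suppose a learner returns parameters, together with any polynomial-size lower bound on their likelihood, and scores as well as a certain trivial solution. Then its average parameter error is at least a constant. If it is told all the other parameters, its estimates of the 1% prevalences concentrate near 50%.
- Suppose EM is started at the true parameters, with any polynomial-size E-step that scores as well as a trivial one. Its first M-step moves these prevalences to about 50% on average.

The trivial solution deletes the edges of some diseases and explains each patient by a single configuration. Mean-field bounds and their refinements all have it available. The networks and the size of the error do not depend on the method, and the learner may use unlimited data and training time.

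The reason is that a lower bound must be valid on all evidence, including evidence that the model considers very unlikely. We build a *decoy* distribution that no small circuit can tell from the data. A tractable bound has nearly the same average on both, so on the data it can be no higher than the log-likelihood of the decoy. The decoy is best explained by the wrong parameters. It has essentially the same low-order moments as the data, so a moment estimator is unaffected. The main technical task is to build a decoy from noisy-or units of constant strength, which inevitably reveal a constant fraction of their hidden causes.

To our knowledge, this is the first separation between the method of moments and variational learning that holds for every polynomial-size bound. The networks are designed for the proof and their constants are large. We make no claim about QMR-DT itself.

## 2 Background

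A noisy-or network has independent binary diseases $D_i$ with priors $p_i$. Given the diseases, the binary symptoms are independent, with

$$P(S_j=0\mid d)=(1-\nu_j)\prod_i f_{i,j}^{\,d_i}.$$

Here $\nu_j$ is a leak probability and $f_{i,j}$ is a failure probability, equal to 1 when there is no edge. Equivalently, we toss one independent coin for each disease, each edge and each leak. A symptom is present if its leak is active, or if it has an active edge from a present disease.

We write $\theta$ for the vector of all parameters, and $P_\theta(d,s)$ and $P_\theta(s)$ for the joint and marginal distributions. The data distribution is $P=P_{\theta^*}$. Expectations are over $S\sim P$ unless marked otherwise.

**Definition 1.** *A* bound of size $T$ for $\theta$ *is a Boolean circuit with at most $T$ gates that maps each symptom vector $s$ to a binary number $L(s)\le\ln P_\theta(s)$. Its* score *is $\mathbb E\,L(S)$.*

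The score is the infinite-data training objective. The circuit may depend arbitrarily on $\theta$, on $\theta^*$ and on the structure.

Randomized bounds are also covered. Suppose a polynomial-size randomized circuit has polynomially bounded output, with expectation at most $\ln P_\theta(s)$ for each $s$. By Hoeffding's inequality and a union bound, the average over some polynomial set of fixed seeds is within $1/2$ of this expectation for all $s$. Subtracting $1/2$ gives a bound in the sense of Definition 1 and lowers the score by at most 1.

The definition therefore includes the following, when they are computed to polynomial precision:

- the Jaakkola & Jordan (1999) and mean-field bounds, after polynomially many updates per patient;
- the evidence lower bound with any polynomial-size encoder (Kingma & Welling, 2014);
- importance-weighted and annealed bounds (Burda *et al.*, 2016; Neal, 2001);
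- the value $\ln P_\theta(d,s)$, for a configuration $d$ produced by any polynomial-time procedure.

Let $\operatorname{dist}_T(P,Q)$ be the maximum of $|\mathbb E_P\tau-\mathbb E_Q\tau|$ over circuits $\tau$ of size $T$ with one output bit. If a circuit computes a function $\Phi$ with values in an interval of length $U$, then integrating over the tests $\Phi>h$ gives

$$\mathbb E_P\Phi-\mathbb E_Q\Phi\le U\operatorname{dist}_{T'}(P,Q), \tag{1}$$

where $T'$ is the size of the circuit followed by a comparison.

Our one assumption concerns random noisy 3-XOR, also called sparse learning parity with noise. For $G\in[n]^{m\times3}$, let $N_G$ be the distribution of the $m$ bits

$$v_{G_{a,1}}\oplus v_{G_{a,2}}\oplus v_{G_{a,3}}\oplus\xi_a,\qquad a=1,\dots,m,$$

where $v$ is uniform on $\{0,1\}^n$ and the $\xi_a$ are independent Bernoulli$(\epsilon_0)$ variables.

**Assumption 1.** *For all constants $C,k\ge1$ and $\epsilon_0\in(0,1/2)$, with $m=Cn$ and $G$ uniformly random, $\mathbb E_G\operatorname{dist}_{n^k}(N_G,\mathrm{uniform})\to0$ as $n\to\infty$.*

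Assumptions of this form go back to Feige (2002) and Alekhnovich (2003). We allow the circuit to depend on $G$, as is usual for local pseudorandom generators (Applebaum *et al.*, 2008). Known polynomial-time attacks need polynomially more than $n$ equations. Some assumption is necessary: if NP has polynomial-size circuits, approximate counting (Stockmeyer, 1983) gives polynomial-size bounds within 1 of the log-likelihood.

### 2.1 Related Work

Halpern & Sontag (2013) learn noisy-or parameters from *singly-coupled* triplets. These are triplets of symptoms that have a common parent, where no other parent reaches two of them. Jernite *et al.* (2013) and Arora *et al.* (2017) also recover the structure under further conditions. The positive side of our separation is the simplest case of Halpern and Sontag's algorithm.

The bias of particular variational families is well documented. Wang & Titterington (2004) prove that mean-field estimates are inconsistent in state space models, and Turner & Sahani (2011) analyze their bias in time series models. Yacoby *et al.* (2020) describe failures of variational autoencoders with restricted encoders. Such examples can be repaired by enlarging the variational family. Consistency is known in settings where the approximation becomes accurate enough, including block models (Bickel *et al.*, 2013) and certain topic models (Awasthi & Risteski, 2015).

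The closest work we know is by Pareek & Risteski (2021). Under a complexity assumption, they exhibit small generators for which any accurate encoder must be very large. Hardness of inference does not by itself imply biased learning, since a gap that is independent of the parameters does not move the maximizer. We determine the best tractable objective as a function of the priors and show that its maximum is in the wrong place.

Several of our tools are borrowed. The decoy is a form of quiet planting (Krzakala & Zdeborová, 2009). Masking an integer by adding a wide uniform variable is standard in cryptography. The closure argument of Section 3.3 is the usual one for cores of random hypergraphs. The minimax argument of Section 4.3 follows Barak *et al.* (2003).

## 3 A Network That Misleads Tractable Bounds

In this section we construct the networks and compute the best score of a polynomial-size bound. Fix a prevalence $\epsilon\in(0,1/2)$. The construction has positive integer constants $C$, $\mu$ and $t$, chosen in Section 3.4. Put

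$$m=Cn,\qquad \Lambda=2^{t+1}+3,\qquad f=1-1/\Lambda,\qquad M=\mu\Lambda^2 .$$

**Core diseases.** There are $n$ core diseases $x_1,\dots,x_n$, each with prior $1/2$.

**Panels.** There are $m$ panels. Panel $a$ has a tuple $A_a\in[n]^4$, drawn independently and uniformly when the network is built. Let $\sigma_a(x)=\sum_{h=1}^4x_{A_{a,h}}$. The panel has one *rare* disease $z_a$ with prior $\epsilon$. It also has $t$ *filler* diseases with prior $1/2$, which we read as the binary digits of an integer $B_a\in\{0,\dots,2^t-1\}$. Its *level* is

$$\ell_a=\sigma_a(x)+z_a+2B_a\in\{0,\dots,\Lambda\}.$$

The panel has $M$ symptoms, each with leak $1/2$. A disease with coefficient $w\geq 1$ in $\ell_a$ is a parent of all of them, with failure probability $f^w$. Each of these symptoms is therefore absent with probability $f^{\ell_a}/2\in[1/8,1/2]$.

**Private symptoms.** Every disease has three further children with no other parent, leak $1/2$ and failure probability $f$. Their total number is $m'\le3(t+2)m$.

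The network has $O(n)$ nodes and edges, and its in-degree is at most $t+5$. Its parameters come from a finite subset of $(0,1)$ that does not depend on $n$. We write $\theta=(q,\phi)$, where $q\in[0,1]^m$ holds the priors of the rare diseases and $\phi$ holds everything else. All entries of $\phi^*$ lie in $[1/\Lambda,1-1/\Lambda]$.

### 3.1 Learning from Triplets

Every edge lies in a singly-coupled triplet, formed by its symptom and two other private children of its disease. In the terminology of Halpern & Sontag (2013), the network has a valid schedule of depth 0. Fix one such triplet for each edge.

**Lemma 1.** *There are constants $H,\zeta_0>0$ with the following property. From the distributions of these triplets, each known to accuracy $\zeta\le\zeta_0$, one can compute $\theta^*$ to accuracy $H\zeta$ in every coordinate, in $O(n)$ operations. Moreover, any $\theta$ whose triplet distributions are within $\zeta$ of the true ones has $\|\theta-\theta^*\|_\infty\le H\zeta$.*

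*Proof.* Let the triplet $(S_1,S_2,S_3)$ be coupled by a disease $D$ with prior $p$, and put $v=p(1-p)$. The variables $X_j=1-S_j$ are independent given $D$. Write $\mathbb E[X_j\mid D]=\bar X_j-\Delta_j(D-p)$, where $\Delta_j>0$. Their covariances and third central moment are

$$c_{jk}=v\Delta_j\Delta_k,\qquad c_{123}=v(2p-1)\Delta_1\Delta_2\Delta_3 .$$

Thus $c_{123}/\sqrt{c_{12}c_{13}c_{23}}=(2p-1)/\sqrt v$, which determines $p$ smoothly. Next, $\Delta_3^2=c_{13}c_{23}/(vc_{12})$, and the failure probability of $S_3$ is

$$\frac{\bar X_3-(1-p)\Delta_3}{\bar X_3+p\Delta_3}.$$

The leaks follow from $P(S_j=0)=(1-\nu_j)\prod_i(1-p_i+p_if_{i,j})$.

These formulas are smooth near the true moments. Only finitely many local configurations occur, so the Lipschitz constants do not depend on $n$. For the last claim, note that any $\theta$ with nearby triplet distributions has positive covariances, so the formulas applied to its moments return $\theta$. ∎

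By Hoeffding's inequality, $O(\zeta^{-2}\log n)$ samples suffice to learn all parameters to accuracy $\zeta$ with high probability.

### 3.2 Reading a Panel

Let $r_\ell$ be the distribution of a panel's $M$ symptoms at level $\ell$. For $s\sim r_\ell$, define the *ambiguity*

$$\omega=\sum_{\ell'\ne\ell}r_{\ell'}(s)/r_\ell(s).$$

Put $\beta=2\sum_{j\ge1}\exp(-\mu j^2/128)$. This tends to 0 as $\mu$ grows, and it does not depend on $t$.

**Lemma 2.** *At every level, $\mathbb E\sqrt\omega\le\beta$. If $|\ell-\ell'|\le4$, then $\mathrm{KL}(r_\ell\,\|\,r_{\ell'})\le37\mu$.*

*Proof.* The absence probabilities of consecutive levels differ by between $1/(8\Lambda)$ and $1/(2\Lambda)$. Two Bernoulli distributions whose means differ by $\Delta$ have Bhattacharyya coefficient at most $1-\Delta^2/2$. Hence

$$\mathbb E\sqrt\omega\le\sum_{\ell'\neq\ell}\sum_s\sqrt{r_\ell(s)r_{\ell'}(s)}\le\sum_{\ell'\ne\ell}\exp\big(-\mu(\ell-\ell')^2/128\big)\le\beta .$$

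For the second claim, bound the divergence of each symptom by its $\chi^2$-divergence, which is at most $(2/\Lambda)^2/(7/64)$. ∎

Let $s_a$ denote the $M$ symptoms of panel $a$, and define

$$\pi_a(\ell)=\frac{r_\ell(s_a)}{\sum_{\ell'}r_{\ell'}(s_a)},\qquad R(s)=\sum_{a=1}^m\ln\Big(2^{-t}\sum_{\ell=0}^\Lambda r_\ell(s_a)\Big)-m'\ln2 .$$

The function $R$ is a reference value that does not depend on the candidate parameters $\theta$. A polynomial-size circuit can approximate it to any constant accuracy. We write $\bar R=\mathbb E\,R(S)$.

**Definition 2.** *The* trivial explanation *$d^\circ(s)$ declares every core disease absent. In each panel, it sets $z_a+2B_a$ equal to a level $\ell_a^\circ<2^{t+1}$ that maximizes $r_\ell(s_a)$.*

This explanation is computed by counting the positive symptoms in each panel.

### 3.3 The Decoy Distribution

We would like the evidence to depend on the core and rare diseases only through the noisy parities

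$$y_a=(\sigma_a(x)+z_a)\bmod2 .$$

This is not quite true, because extreme levels and private symptoms reveal more. We first isolate what they reveal.

**Exposure.** Define

$$B_a'=\big(B_a+\lfloor(\sigma_a(x)+z_a)/2\rfloor\big)\bmod2^t .$$

These variables are independent and uniform, and they are independent of $(A,x,z)$. The floor term is at most 2, so $\ell_a=y_a+2B_a'$ whenever $B_a'\ge2$.

Call a panel *exposed* if $B'_a\le1$, or if an edge from its rare or filler diseases to a private symptom is active. Call a core disease exposed if an edge to one of its private symptoms is active. Edge coins are tossed whatever the state of the disease. The exposure events are therefore mutually independent and independent of $(A,x,z)$. Each has probability at most

$$\delta=2^{1-t}+3(t+1)/\Lambda .$$

**Closure.** Start with the set $J$ of exposed panels. Let $K$ consist of the exposed core diseases and all entries of the tuples of exposed panels. While some panel outside $J$ has at least two of its four entries in $K$, add that panel to $J$ and its entries to $K$. The final sets do not depend on the order. Panels outside the final $J$ are called *hidden*.

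The evidence can be sampled efficiently from the following data:

1. the variables $B'_a$ and the coins of the private edges;
2. $x_i$ for $i\in K$, and $z_a$ for $a\in J$;
3. $y_a$ for the hidden panels.

Indeed, these data determine every parent of a panel in $J$, and a hidden panel has level $y_a+2B_a'$. The private symptoms of all remaining diseases have no active edges, so they equal their leak coins.

**Definition 3.** *The* decoy *$Q$ is the distribution of the evidence when the bits in item 3 are replaced by independent fair bits.*

Both $P$ and $Q$ depend on $A$.

**Lemma 3.** *Fix $C$ and $\alpha>0$. If $t$ is large enough, then $|J|\le\alpha m$ and $|K|\le n/2$ with probability $1-o(1)$ over $A$ and the exposures.*

*Proof.* Let $b=\lceil2\delta(1+4C)n\rceil$. By a Chernoff bound, the initial sets $J$ and $K$ both have size at most $b$ with probability $1-o(1)$. Condition on the exposures and on the tuples of the exposed panels.

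Each later step adds at most two diseases. If there are $b$ such steps, then some $b$ unexposed panels have all their entries in the union of the initial $K$ and some set of $2b$ diseases. The probability of this is at most

$$\binom mb\binom n{2b}\Big(\frac{3b}n\Big)^{4b}\le\Big(\frac{407\,Cb}{n}\Big)^b .$$

Since $\delta\to0$ as $t\to\infty$, this is at most $2^{-b}$ for large $t$. Otherwise $|J|\le2b$ and $|K|\le3b$, which proves the lemma when $\delta$ is small. ∎

**Lemma 4.** *Under Assumption 1, with $t$ as in Lemma 3, $\mathbb E_A\operatorname{dist}_{n^k}(P,Q)\to0$ for every $k$.*

*Proof.* For each $A$, fix a best distinguisher $\tau_A$, complemented if necessary so that its advantage is nonnegative. We embed a 3-XOR instance in the hidden panels.

Draw $A$ and the variables of item 1, and compute $J$ and $K$. Keep the tuples of $J$ and discard the others. A set $J$ is the outcome of the closure exactly when two conditions hold: the process run on $J$ alone absorbs all of $J$, and every other tuple has at most one entry in the resulting $K$. The first condition involves only the kept data. Given those data, the discarded tuples are therefore independent and uniform among tuples with at most one entry in $K$.

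We redraw them from this distribution. For each hidden panel, first decide whether it has an entry in $K$, and if so choose its position and value. The other three or four entries must be independent and uniform on $[n]\setminus K$. By Lemma 3 we may assume that $n'=n-|K|\ge n/2$.

Take a 3-XOR instance $G$ with $2n'$ variables and $128Cn'\ge64m$ equations. Choose its noise rate so that $2\epsilon_0(1-\epsilon_0)=\epsilon$, and identify the first half of its variables with $[n]\setminus K$. We use two kinds of equations.

- Take the equations with all three entries in the first half, and add a fresh Bernoulli$(\epsilon_0)$ bit to each. This gives parities of three variables with noise rate $\epsilon$.
- Take the equations whose first two entries are in the first half and whose third is in the second half. Form disjoint pairs with the same third entry, and add the two equations of each pair. This gives parities of four variables with noise rate $\epsilon$.

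With probability $1-o(1)$, there are at least $3m$ equations of each kind. At most $n'\le m$ are left unpaired, so we obtain at least $m$ parities of each length. The selection uses only the halves that the entries lie in and the values of the second-half entries. The first-half entries thus remain independent and uniform.

Assign a different parity of the required length to each hidden panel, which completes its tuple. Sample the data of item 2. Set $y_a$ equal to the assigned bit, plus the value of the panel's entry in $K$ if it has one. Then generate the evidence.

Apart from an event of probability $o(1)$, this produces $A$ with the correct distribution. The evidence is drawn from $P$ if the input bits come from $N_G$. It is drawn from $Q$ if they are uniform, because different panels use disjoint equations. Applying $\tau_A$ therefore has average advantage at least $\mathbb E_A\operatorname{dist}_{n^k}(P,Q)-o(1)$.

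The tuples $A$ depend on $G$ and on our own random choices, but not on the input bits. For each $G$ we may fix our choices to maximize the advantage and hardwire $\tau_A$. The result is a polynomial-size circuit. Assumption 1, applied for each $n'\in[n/2,n]$, shows that its average advantage is $o(1)$. ∎

### 3.4 Theoretical Properties

**The tractable objective.** Put $q_0=\epsilon/3$ and $\Gamma=\ln(1/q_0)$, and define

$$\psi(p)=\tfrac12\ln\max\{p,q_0\}+\tfrac12\ln\max\{1-p,q_0\}.$$

On $[q_0,1-q_0]$ this is the expected log-likelihood of a fair bit under a Bernoulli$(p)$ model. It is maximized at $1/2$, whereas the expected log-likelihood of a rare disease is maximized at $\epsilon$. Our main theorem says that the best tractable score follows $\psi$, and that the trivial explanation already attains it.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\epsilon\in(0,1/2)$ and $\eta>0$, there are constants $C,\mu,t$ and $c>0$ such that, for every $k$, the following hold with probability $1-o(1)$ over $A$.*

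*(a) For every $\theta=(q,\phi)$ with $\|\phi-\phi^*\|_1\le cm$, and every bound $L$ of size $n^k$ for $\theta$,*

$$\mathbb E\,L(S)\le\bar R+\sum_{a=1}^m\psi(q_a)+\eta m .$$

*(b) For every $q\in[q_0,1-q_0]^m$,*

$$\mathbb E\ln P_{(q,\phi^*)}\big(d^\circ(S),S\big)\ge\bar R+\sum_{a=1}^m\psi(q_a)-\eta m .$$

*Proof.* **Choice of constants.** Choose $\mu$ and $C$ so that

$$(1+\Gamma+q_0^{-1/2})\beta\le\eta/8,\qquad(1+\Gamma)/\sqrt C\le\eta/8 .$$

Put $\alpha=\eta/(8\Gamma)$. Choose $t$ large enough for Lemma 3, and so that

$$(37\mu+\Gamma)2^{1-t}\le\eta/8,\qquad6(t+2)/\Lambda\le\eta/8 .$$

Finally, put $c=\eta/(8\Lambda)$.

Fix a polynomial $T'$ large enough for the tests used below. By Lemmas 3 and 4 and Markov's inequality, all but an $o(1)$ fraction of the choices of $A$ satisfy

$$\operatorname{dist}_{T'}(P,Q)=o(1),\qquad\mathbb E\big[|J|\,\big|\,A\big]\le\alpha m+o(m).$$

Except with probability $O(1/n)$, every tuple also contains some index an odd number of times, so that each $y_a$ is a fair bit under $P$. Fix an $A$ with these three properties.

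For an integer $j$, let $u_a(j)=\max\{q_a,q_0\}$ if $j$ is odd, and $u_a(j)=\max\{1-q_a,q_0\}$ if $j$ is even.

**A pointwise bound on the likelihood.** Each entry of $\phi$ is the bias of one coin, and under $\phi^*$ both outcomes of that coin have probability at least $1/\Lambda$. Hence

$$P_\theta(s)\le\exp(\Lambda\|\phi-\phi^*\|_1)\,P_{(q,\phi^*)}(s).$$

Under $\phi^*$, each private symptom contributes a factor of at most $(1+1/\Lambda)/2$, whatever the diseases are. Given $x$, each level $\ell$ of panel $a$ arises from at most one pair $(z_a,B_a)$, and that pair has probability at most $2^{-t}u_a(\ell-\sigma_a(x))$. Summing over these pairs, and bounding the average over $x$ by the maximum, gives

$$\ln P_\theta(s)-R(s)\le W+\max_x\sum_a\ln w_a(x,s), \tag{2}$$

where

$$w_a(x,s)=\sum_\ell\pi_a(\ell)\,u_a(\ell-\sigma_a(x))\in[q_0,1],\qquad W=\Lambda\|\phi-\phi^*\|_1+\frac{m'}{\Lambda}\le\frac{\eta m}4 .$$

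Let $\Phi(s)=\max\{L(s)-R(s),-\Gamma m\}$. The right side of (2) lies in $[-\Gamma m,W]$, so it is also an upper bound on $\Phi$. Thus $\Phi$ has a range of length $O(m)$, and a polynomial-size circuit computes it to within 1. By (1),

$$\mathbb E\,L(S)-\bar R\le\mathbb E_P\Phi\le\mathbb E_Q\Phi+o(m). \tag{3}$$

**The likelihood of the decoy.** Under $Q$, condition on items 1 and 2 of Section 3.3. A hidden panel has a level of parity $y_a$, and its posterior weight $\pi_a$ on all other levels is at most its ambiguity $\omega_a$. Therefore, for every candidate $x$,

$$w_a(x,s)\le u_a(y_a-\sigma_a(x))\,(1+\omega_a/q_0).$$

Since $\ln(1+h)\le\sqrt h$, Lemma 2 shows that the second factor contributes at most $\beta/\sqrt{q_0}$ to the expected logarithm. This contribution does not depend on $x$.

For fixed $x$, the terms $\ln u_a(y_a-\sigma_a(x))$ of the hidden panels are independent. They have means $\psi(q_a)$ and lie in $[-\Gamma,0]$. By Hoeffding's lemma, the expected maximum of their centered sum over the $2^n$ values of $x$ is at most

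$$\Gamma\sqrt{mn(\ln2)/2}\le\Gamma m/\sqrt C .$$

For a panel in $J$, we simply use $\ln w_a\le0\le\psi(q_a)+\Gamma$. Together these estimates give

$$\mathbb E_Q\Phi\le\sum_a\psi(q_a)+W+\frac{\beta m}{\sqrt{q_0}}+\frac{\Gamma m}{\sqrt C}+\Gamma\alpha m+o(m)\le\sum_a\psi(q_a)+\frac58\eta m+o(m).$$

With (3), this proves (a). The error terms are uniform in $\theta$ and $L$.

**The trivial explanation.** Under $\phi^*$, each private symptom contributes a factor of at least $(1-1/\Lambda)/2$. For $q\in[q_0,1-q_0]^m$, multiplying the factors of the joint distribution gives

$$\ln P_{(q,\phi^*)}(d^\circ(s),s)\ge R(s)-n\ln2-\frac{2m'}\Lambda+\sum_a\ln\pi_a(\ell_a^\circ)+\sum_a\ln u_a(\ell^\circ_a). \tag{4}$$

Let $\ell_a^-=\min\{\ell_a,2^{t+1}-1\}$. It differs from the true level by at most 4. It differs at all only if $B_a\ge2^t-2$, which has probability $2^{1-t}$. By the definition of $\ell_a^\circ$ and Lemma 2,

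$$\mathbb E[-\ln\pi_a(\ell_a^\circ)]\le\mathbb E\ln(1+\omega_a)+\mathbb E\ln\frac{r_{\ell_a}(S_a)}{r_{\ell_a^-}(S_a)}\le\beta+37\mu\,2^{1-t}.$$

Moreover, $\ell_a^\circ=\ell_a$ unless $\ell_a\ge2^{t+1}$ or $\omega_a\ge1$. The parity of $\ell_a$ is a fair bit, so

$$\mathbb E\ln u_a(\ell_a^\circ)\ge\psi(q_a)-\Gamma(2^{1-t}+\beta).$$

Substituting in (4), the total loss per panel is at most

$$\frac{\ln2}C+\frac{6(t+2)}\Lambda+(1+\Gamma)\beta+(37\mu+\Gamma)2^{1-t}\le\frac\eta2 .$$

This proves (b). ∎

## 4 Consequences for Learning

In Sections 4.1 and 4.2 we work under Assumption 1, with a network satisfying Theorem 1 for a sufficiently large $k$.

### 4.1 Maximizing a Bound

Let $\theta^\circ$ be obtained from $\theta^*$ by setting the rare priors to $1/2$ and pruning every edge that leaves a core disease. The resulting network is a disjoint union of pieces of constant size. Define the *trivial score*

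$$V^\circ=\mathbb E\ln P_{\theta^\circ}(d^\circ(S),S).$$

The core diseases are absent in $d^\circ$, so the pruning does not affect this value. Theorem 1(b) therefore gives $V^\circ\ge\bar R-m\ln2-\eta m$.

Any variational family that contains the point mass at $d^\circ(s)$ can attain $V^\circ$. This includes mean field and its refinements. The Jaakkola–Jordan family can attain it too, since its variational parameters can be chosen to make it exact at any one configuration.

**Corollary 1.** *Suppose $\hat\theta=(\hat q,\hat\phi)$ has a bound of size $n^k$ with score at least $V^\circ-\eta m$. Then*

$$\|\hat\phi-\phi^*\|_1>cm\qquad\text{or}\qquad\frac1m\sum_a\big(\hat q_a-\tfrac12\big)^2\le6\eta .$$

*If $\eta\le(1/2-\epsilon)^2/24$, then the average absolute error over all parameters is at least a positive constant. The model $P_{\hat\theta}$ also gets the distribution of some triplet of symptoms wrong by a positive constant. Neither constant depends on $n$ or $k$.*

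*Proof.* For all $p\in[0,1]$ we have $\psi(p)\le-\ln2-\frac12(p-\frac12)^2$. On $[q_0,1-q_0]$ this follows from $\ln(1-h)\le-h$. Outside that interval it follows from $\psi(p)\le\frac12\ln\frac16$.

If $\|\hat\phi-\phi^*\|_1\le cm$, then Theorem 1(a) and the lower bound on $V^\circ$ give $\frac12\sum_a(\hat q_a-\frac12)^2\le3\eta m$. This is the second alternative. For the stated $\eta$, it implies $\sum_a|\hat q_a-\epsilon|\ge(1/2-\epsilon)m/2$.

In either case $\|\hat\theta-\theta^*\|_1=\Omega(m)$, and there are $O(m)$ parameters. The claim about triplets follows from Lemma 1. ∎

There are finitely many circuits of size $n^k$, so their empirical scores converge uniformly as the sample grows. Corollary 1 thus applies, in the large-sample limit, to the global maximizer of the training objective over any polynomial-size family that can attain $V^\circ$. It also applies when only $q$ is learned, because the unpruned network with rare priors $1/2$ attains the same score.

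A condition such as reaching $V^\circ$ cannot be dropped. Without one, a learner could run the method of moments and then declare its bound to be very negative at every other parameter vector.

### 4.2 Variational and Monte Carlo EM

One might try to avoid a misplaced global maximum by good initialization. We show next that EM leaves the true parameters in one step.

An *approximate E-step* is a polynomial-size randomized circuit that maps $s$ to a configuration $d$ and a polynomially bounded number $h$. We require that $\ln P_\theta(d,s)+h$ have expectation at most $\ln P_\theta(s)$, for all $\theta$ and $s$. Its score at $\theta$ is $\mathbb E[\ln P_\theta(d,S)+h]$.

For variational EM with approximate posterior $g$, take $h=-\ln g(d\mid s)$. For Monte Carlo EM or hard EM with any sampler, take $h=0$. In every case, the M-step sets each prior to the frequency with which that disease is imputed. With infinite data, exact EM leaves $\theta^*$ fixed.

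**Corollary 2.** *Suppose the score of an approximate E-step at $\theta^*$ is at least $\mathbb E\ln P_{\theta^*}(d^\circ(S),S)-\eta m$. Then, for large $n$, the following M-step assigns the rare diseases an average prior within $4\eta$ of $1/2$.*

*Proof.* Let $\bar z$ be this average. Hold the E-step fixed, and let $F(p)$ be its score when all rare priors equal $p$ and $\phi=\phi^*$. For $p\in[q_0,1-q_0]$,

$$F(p)-F(\epsilon)=m\Big[\psi(p)-\psi(\epsilon)+\big(\bar z-\tfrac12\big)(\operatorname{logit}p-\operatorname{logit}\epsilon)\Big].$$

Theorem 1(a), applied to the derandomized bound, gives $F(p)\le\bar R+m\psi(p)+\eta m+1$. Theorem 1(b) and the hypothesis give $F(\epsilon)\ge\bar R+m\psi(\epsilon)-2\eta m$. Hence

$$\big(\bar z-\tfrac12\big)(\operatorname{logit}p-\operatorname{logit}\epsilon)\le3\eta+1/m .$$

Take $\operatorname{logit}p=\operatorname{logit}\epsilon\pm1$. Both values of $p$ lie in $[q_0,1-q_0]$, and together they give the claim. ∎

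### 4.3 What Tractable Bounds Optimize

Decoys are in fact the only obstacle to a tight tractable bound. The following result needs no complexity assumption and holds for any model on binary vectors.

Let $P$ and $P_\theta$ be distributions on $\{0,1\}^b$, and suppose $\ln P_\theta\ge-U$ everywhere, for an integer $U\ge1$. Let $V_T(\theta)$ be the best score of a bound of size $T$. Define

$$V_T^*(\theta)=\min_Q\big\{\mathbb E_Q\ln P_\theta+U\operatorname{dist}_T(P,Q)\big\},$$

where $Q$ ranges over all distributions on $\{0,1\}^b$.

**Theorem 2.** *For some $T'=\mathrm{poly}(T,U,b)$,*

$$V_T(\theta)\le V^*_{T'}(\theta)\qquad\text{and}\qquad V^*_T(\theta)\le V_{T'}(\theta)+1 .$$

*Proof.* If $L$ is a bound, then so is $\max\{L,-U\}$, which takes values in $[-U,0]$. The first inequality follows from (1).

For the second, write $\operatorname{dist}_T(P,Q)$ as the maximum of $\mathbb E_P\tau-\mathbb E_Q\tau$ over circuits of size $T$ and their complements. By the minimax theorem, some convex combination $\bar\tau$ of these tests satisfies

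$$V_T^*(\theta)=U\,\mathbb E_P\bar\tau+\kappa,\qquad\text{where }\kappa=\min_s\{\ln P_\theta(s)-U\bar\tau(s)\}.$$

Thus $U\bar\tau+\kappa\le\ln P_\theta$ pointwise. By Hoeffding's inequality and a union bound, some average $\hat\tau$ of $O(U^2b)$ tests is within $1/(8U)$ of $\bar\tau$ on every input. Compute $U\hat\tau+\kappa-1/2$ to within $1/8$. The result is a bound of polynomial size whose score is at least $V_T^*(\theta)-1$. ∎

Up to polynomial changes in size, learning with the best tractable bound is therefore a worst-case form of maximum likelihood. Each parameter vector is judged on the least favorable distribution that small circuits cannot tell from the data.

## 5 Discussion

We have given noisy-or networks on which the method of moments is fast and consistent, while every polynomial-size likelihood bound ranks the truth below a pruned network with a trivial explanation. Under Assumption 1, the inconsistency of variational learning that Halpern & Sontag (2013) observed for one bound cannot in general be removed by better polynomial-time inference.

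The argument uses the validity of a bound on every input. It does not apply to approximations that are not bounds, such as the Bethe approximation, or to composite likelihoods. These can avoid the problem, as the triplet estimator does. It also does not exclude procedures that fit a larger model and then post-process it, which Buhai *et al.* (2020) found useful for noisy-or networks.

The main open question is how often decoys occur in networks that were not designed to have them. Theorem 2 reduces this to a question about indistinguishability. It would be useful to answer it for random sparse networks with rare diseases, which are closer to those used in diagnosis.
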